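# The Gain of Event-triggered Communications in Distributed Parameter Estimation Under Spatially Correlated Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many broadcasts event-triggering can save in distributed parameter estimation. A connected undirected network of $N$ agents takes linear measurements of an unknown parameter. Every agent must stay within mean-square distance $t^{-1-\tau}$, $0<\tau<1$, of a centralized linear estimator. The noise is Gaussian, independent in time and correlated in space. Its covariance is known, and at least a fraction $\kappa$ of each agent's noise is private. Broadcasts are counted regardless of their length. First, we determine the cost of the best time-triggered, possibly randomized, schedule up to a factor $O(1/\kappa)$. Then, we prove that no event-triggered protocol improves on that schedule by more than a factor $O(\sqrt{\ln N}/\kappa)$, whatever its triggers, its messages and its use of silence. For spatially independent noise, the factor is at most a universal constant on every graph. Finally, we construct networks where threshold triggers save a factor of order $\sqrt{\ln N}$. Hence, for every fixed $\kappa\in(0,1)$, the largest possible gain of event-triggering is $\Theta(\sqrt{\ln N})$.

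## I. Introduction

In distributed parameter estimation, agents with noisy and partial measurements exchange messages with their neighbors in order to do as well as a data center. With communication at every step, this is possible under collective observability [1]. Since transmissions consume energy and channel capacity, much work has aimed to do it with fewer messages.

He, Liu, Wu and Johansson [2] proposed an event-triggered estimator with a vanishing threshold and allowed the noises of different agents to be correlated. They proved that it approaches a centralized estimator while the intervals between transmissions grow without bound. One of the problems they posed is how event-triggering contributes to reducing communication when the estimation properties must be kept. Tradeoffs between convergence rate and communication rate have been obtained for particular event-triggered [3], [4] and randomized [5] algorithms. Fellouris [6] obtained asymptotic efficiency at a fusion center with infrequent one-bit messages, also for correlated sensors. These results do not say how much of the saving is due to the triggers, since a schedule can also transmit less and less often.

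The comparison with schedules is well understood for one sensor. For a scalar Wiener process, threshold sampling improves on periodic sampling by a factor of three [7], and thresholds are optimal [8], [9]. Much less is known for networks [10]. Meister et al. [11] showed that a particular threshold rule loses to periodic triggering in large consensus networks, and the scheduling of correlated Wiener sources is studied in [12], [13]. We know of no bound on the gain that covers all protocols on a network with correlated noise. Such a bound must handle three effects: silence carries information, one agent can report on the noise of another, and a large network can let only the agents with extreme measurements speak.

This paper gives such a bound and shows that its order in $N$ is exact. We consider the measurement model of [2] with Gaussian noise of known covariance, of which a fraction $\kappa$ is private to each agent. Let $\mathcal C_E$ and $\mathcal C_T$ be the smallest normalized numbers of broadcasts with which arbitrary and time-triggered protocols, respectively, follow a centralized linear estimator to a prescribed accuracy. There are three contributions.

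1. On every connected graph, $\mathcal C_T/\mathcal C_E\le C\sqrt{\ln N}/\kappa$ with a universal constant $C$ (Theorem III.3).
2. For large $N$ and $(\ln\ln N)^2/\ln N\le\kappa\le1/2$, some systems have $\mathcal C_T/\mathcal C_E\ge c\sqrt{\ln N/\kappa}$ (Theorem IV.1). A gain of order $\sqrt{\ln N}$ occurs even when all correlation coefficients are below $N^{-1/3}$.
3. We give a formula for $\mathcal C_T$ up to a factor $O(1/\kappa)$, in which the graph enters only through its fractional domination number (Theorems III.1 and III.2). For independent noise, both costs are given by one closed-form expression up to universal constants.

Several tools are borrowed. The schedule uses inverse-probability weights [14]. The lower bound splits the noise into common and private parts, as is done in Gaussian multiterminal source coding [15]. The example uses the known value of extreme samples [16], [17]. The main new steps are a reflection argument that controls the information in silence, and a bound showing that one broadcast cannot be highly informative on many time scales at once.

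Section II formulates the problem. Section III constructs the schedule and proves the lower bounds. Section IV gives the example, and Section V concludes.

### A. Notations

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|B\|_R^2=\operatorname{tr}(BRB^\top)$. The symbol $\mathbf 1$ is the all-one vector, $1\wedge x$ is the entrywise minimum, and $\succeq$ is the semidefinite order. The letters $c$ and $C$ denote positive universal constants that may change from line to line.

## II. Preliminaries and Problem Formulation

### A. Graph Preliminaries

The agents are the nodes $1,\dots,N$ of an undirected graph $\mathcal G$, where $N\ge2$. The neighbor set of $j$ is $\mathcal N_j$. The *fractional domination number* is
$$
\gamma_f=\min\Big\{\sum_i z_i:\ z\ge0,\ \ z_j+\sum_{i\in\mathcal N_j}z_i\ge1\ \text{ for all } j\Big\}.
$$
The next lemma is a variant of a standard way of connecting a dominating set [18].

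**Lemma II.1.** A connected graph has a connected node set $\mathcal B$ with $|\mathcal B|\le3\gamma_f$ such that every node is within distance two of $\mathcal B$.

*Proof.* Start with one node as a center, and put it in $\mathcal B$. While some node is at distance exactly three from the set of centers, make it a center and add it to $\mathcal B$, together with the two inner nodes of a shortest path to the earlier centers. The centers have disjoint closed neighborhoods, so there are at most $\gamma_f$ of them. ∎

### B. Problem Setup

Agent $i$ observes the unknown parameter $\theta\in\mathbb R^n$ through
$$
y_i(t)=H_i\theta+v_i(t)\in\mathbb R^{m_i},\qquad t=1,2,\dots
$$
Let $Y(t)$, $V(t)$ and $H$ be obtained by stacking the $y_i(t)$, $v_i(t)$ and $H_i$.

**Assumption II.1.** The graph is connected, and $H$ has full column rank.

**Assumption II.2.** The $V(t)$ are i.i.d. with law $\mathcal N(0,R)$. The diagonal blocks $R_i$ of $R$ are positive definite, and $R\succeq\kappa\operatorname{blockdiag}\{R_1,\dots,R_N\}$ for some $\kappa\in(0,1]$.

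Both assumptions hold throughout. The second says that $v_i(t)$ contains an independent component with covariance $\kappa R_i$, such as the thermal noise of the sensor. The remaining components may be correlated arbitrarily. Every positive definite $R$ satisfies the condition for some $\kappa$.

Fix a matrix $A=[A_1,\dots,A_N]$ with $AH=I$. The *centralized estimator* is
$$
u(t)=\frac1t\sum_{s=1}^tAY(s).
$$
This includes ordinary least squares and generalized least squares, for which $A=(H^\top R^{-1}H)^{-1}H^\top R^{-1}$.

**Definition II.1 (Protocol).** The agents know $\mathcal G,H,R,A$ and share a random seed $\omega$ independent of the noise. In slot $t$, agent $i$ observes $y_i(t)$ and may broadcast one message to all its neighbors. The decision and the message are measurable functions of $\omega$, its measurements so far, and what it has heard in earlier slots, including silence. At the end of the slot it computes an estimate $x_i(t)$ from everything it knows. The protocol is *time-triggered* if the decisions to broadcast depend only on $t$ and $\omega$.

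The estimator of [2] is one such protocol. Let $K(t)$ be the supremum over $\theta$ of the expected number of broadcasts in the whole network up to time $t$, and let
$$
e(t)=\sup_\theta\max_i\mathbb E\|x_i(t)-u(t)\|^2 .
$$

**Definition II.2 (Communication Cost).** Fix $\tau\in(0,1)$. A protocol is *admissible* if $\limsup_t t^{1+\tau}e(t)\le1$. Its *cost* is $\limsup_t\tau t^{-\tau}K(t)$. The infimum of the cost over all admissible protocols is $\mathcal C_E$. The infimum over admissible time-triggered protocols is $\mathcal C_T$.

**Remark II.1.** Admissibility is a mean-square form of the centralized approximation property in [2]. It gives every agent the asymptotic distribution of $u(t)$, while a finite cost makes the communication rate tend to zero. If $u(t)$ is the generalized least squares estimator and $x_i(t)$ is unbiased, then $\mathbb E\|x_i(t)-u(t)\|^2$ is exactly the excess mean-square error of agent $i$.

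We address two problems. 1) How do the costs depend on the graph and the sensors? 2) How large can the gain $\mathcal C_T/\mathcal C_E$ be?

## III. Main Results

Replacing $y_i$ by $R_i^{-1/2}y_i$ and $A_i$ by $A_iR_i^{1/2}$ changes neither $u(t)$ nor the costs. In this section we therefore take $R_i=I$, so that $R\succeq\kappa I$. Put
$$
\alpha_i=\|A_i\|_F,\qquad \sigma=\|A\|_R\le\sum_i\alpha_i .
$$
For $q\in(0,1]^N$, define
$$
F(q)=\min_{B=[B_1,\dots,B_N]}\Big\{\|A-B\|_R^2+\sum_i\Big(\frac1{q_i}-1\Big)\|B_i\|_F^2\Big\},\tag{1}
$$
and let
$$
\Phi=\inf_{\lambda\in(0,\infty)^N}\Big(\sum_i\lambda_i\Big)\int_0^\infty F(1\wedge s\lambda)\,ds .\tag{2}
$$
The function $F$ is nonincreasing, $F\le\sigma^2$, and $F(\mathbf 1)=0$. The objective in (2) is unchanged when $\lambda$ is rescaled.

### A. Time-triggered Communication Scheme

We first reduce the design of a protocol to a finite problem. A *$(\beta,\delta)$-frame* is a protocol with $P$ rounds, each with a fixed number $d$ of slots. Its inputs $X(1),\dots,X(P)$ are i.i.d. $\mathcal N(0,R)$, and agent $i$ receives $X_i(b)$ at the start of round $b$. After round $b$, each agent $j$ has an estimate $\hat S_j(b)$ of $S(b)=\sum_{s\le b}AX(s)$. We require that

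- $\hat S_j(b)$ has finite fourth moments and $\mathbb E\|\hat S_j(b)-S(b)\|^2\le\delta$;
- $\hat S_j(P)=S(P)$;
- the expected number of broadcasts is at most $\beta P$.

**Lemma III.1.** A $(\beta,\delta)$-frame yields an admissible protocol of cost at most $2\beta(\delta+\sigma^2)$. The protocol is time-triggered if the frame is.

*Proof.* Let $\varepsilon=1/(2\delta+2\sigma^2)$, $h_k=\lceil\varepsilon T_k^{1-\tau}\rceil$ and $T_{k+1}=T_k+Ph_k$, with $T_0$ large. The network computes and floods $u(T_0)$ once.

Write $T=T_k$ and $h=h_k$, and let $\bar Y$ be the average of $Y(1),\dots,Y(T)$. Divide $(T_k,T_{k+1}]$ into $P$ blocks of $h$ slots. Run a new copy of the frame, with round $b$ in the $d$ slots after block $b$, on the locally computable inputs
$$
X(b)=h^{-1/2}\sum_{t\in\text{block }b}(Y(t)-\bar Y).
$$
Since $A\bar Y=u(T)$,
$$
t\,u(t)=t\,u(T)+\sum_{s=T+1}^tA(Y(s)-\bar Y).\tag{3}
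$$
Thus, by induction, all agents know $u(T_{k+1})$ after round $P$. We count this round as round $0$ of the next frame, with $\hat S_j(0)=0$. Between the ends of rounds $b$ and $b+1$, agent $j$ uses $x_j(t)=u(T)+\sqrt h\,\hat S_j(b)/t$.

For every $\theta$, the inputs are centered Gaussian with covariance $(I+\frac hT\mathbf 1\mathbf 1^\top)\otimes R$. As $k\to\infty$, their density with respect to $\mathcal N(0,I\otimes R)$ tends to one in $L^2$. By the Cauchy–Schwarz inequality, the frame has mean-square error at most $\delta+o(1)$ and uses at most $(\beta+o(1))P$ broadcasts on average.

By (3), $t(u(t)-x_j(t))$ equals $\sqrt h(S(b)-\hat S_j(b))$ plus a sum of at most $h+d$ terms $A(Y(s)-\bar Y)$. Hence
$$
t^2e(t)\le2h(\delta+\sigma^2)(1+o(1))=t^{1-\tau}(1+o(1)).
$$
The number of blocks up to time $t$ is $(1+o(1))t^\tau/(\tau\varepsilon)$, so the cost is at most $\beta/\varepsilon$. ∎

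**Theorem III.1 (Cost of a Schedule).** Under Assumptions II.1 and II.2,
$$
\mathcal C_T\le120\,(\gamma_f\sigma^2+\Phi).
$$

*Proof.* Fix $\lambda>0$ with $\sum_i\lambda_i=1$. We build a frame with $P=N$ rounds, using the set $\mathcal B$ of Lemma II.1.

*Reports.* Draw independent offsets $o_i$, uniform on $[0,1]$. Agent $i$ reports in round $b$ if $(o_i+(b-1)\lambda_i,\ o_i+b\lambda_i]$ contains an integer. A report contains $X_i(1),\dots,X_i(b)$ and reaches $\mathcal B$ in at most two broadcasts. On average there is one report per round.

Let $\epsilon_i(s,b)$ indicate that $i$ reports in one of the rounds $s,\dots,b$. These variables are independent over $i$, with means $q_i^{(r)}=\min\{1,r\lambda_i\}$, where $r=b-s+1$. Let $B^{(r)}$ attain $F(q^{(r)})$ in (1). The reports determine
$$
\hat S(b)=\sum_{s\le b}\sum_i\frac{\epsilon_i(s,b)}{q_i^{(b-s+1)}}\,B_i^{(b-s+1)}X_i(s).
$$
The inputs are independent over $s$ and independent of the offsets. Each $\epsilon_i/q_i$ has mean one and variance $1/q_i-1$. Therefore
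$$
\mathbb E\|\hat S(b)-S(b)\|^2=\sum_{r\le b}F(q^{(r)})\le\int_0^\infty F(1\wedge s\lambda)\,ds .
$$

*Dissemination.* Let $g=\lceil\gamma_f\rceil$, and let $z$ attain $\gamma_f$. In every $g$th round, the reports are gathered along a spanning tree of $\mathcal B$, and then every node of $\mathcal B$ broadcasts $\hat S(b)$. This takes at most $6\gamma_f$ broadcasts. Next, each node $i$ is selected independently with probability $z_i$. A selected node obtains $\hat S(b)$ through at most one relay and broadcasts it. This takes at most $2\gamma_f$ broadcasts on average.

Each agent receives $\hat S(b)$ with probability at least $1-e^{-1}>1/2$, independently over these rounds. It keeps the latest value received, initially $\hat S(0)=0$. The age of that value is independent of the inputs and offsets, and has mean at most $2g$. It therefore adds at most $2g\sigma^2\le4\gamma_f\sigma^2$ to the mean-square error.

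*End of the frame.* In round $P$, the exact sum $S(P)$ is gathered and flooded along a spanning tree of $\mathcal G$, with at most $2N$ broadcasts.

The frame is time-triggered, with $\beta=2+8+2=12$ and $\delta=\int_0^\infty F(1\wedge s\lambda)ds+4\gamma_f\sigma^2$. Apply Lemma III.1, use $\gamma_f\ge1$, and minimize over $\lambda$. ∎

**Remark III.1.** This schedule can be drawn offline, and its estimates are linear in the measurements. A message carries at most $N\sum_im_i$ real numbers, independently of $t$. The lower bounds below hold for messages of any length.

### B. Performance Analysis of Arbitrary Protocols

Silence can bias the noise that an agent has not yet reported. The first lemma removes this bias by marking, in addition to the actual broadcasts, the times at which the mirror image of the unreported noise would have caused one.

Let $\tilde w(1),\dots,\tilde w(J)$ be i.i.d. centered Gaussian vectors, independent of a random element $O$. Let $\chi_s\in\{0,1\}$ be a function of $O,\tilde w(1),\dots,\tilde w(s)$. Let $\mathcal R_r$ be the map that changes the sign of $\tilde w(s)$ for all $s>r$. Recursively, set
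$$
\bar\chi_s=\max\{\chi_s,\ \chi_s\circ\mathcal R_r\},
$$
where $r$ is the last time before $s$ with $\bar\chi_r=1$, and $r=0$ if there is none. Call $s$ *marked* if $\bar\chi_s=1$. Let $s^*$ be the last marked time, or $0$ if there is none, and put $\mathcal R=\mathcal R_{s^*}$.

**Lemma III.2 (Reflection).**

1. The map $\mathcal R$ preserves the probability measure and the value of $s^*$. For $s>s^*$, we have $\chi_s=\chi_s\circ\mathcal R=0$.
2. If $f\ge0$ satisfies $f\circ\mathcal R_r\le\Lambda f$ for all $r$, then $\mathbb E\bar\chi_sf\le(1+\Lambda)\mathbb E\chi_sf$.
3. If $\sum_s\mathbb E\chi_s\le1/128$, then for all deterministic vectors $\phi(s)$,
$$
\mathbb E\Big(\sum_{s\le s^*}\phi(s)^\top\tilde w(s)\Big)^2\le\frac12\,\mathbb E\Big(\sum_{s\le J}\phi(s)^\top\tilde w(s)\Big)^2 .
$$

*Proof.* Let $E_{r,s}$ be the event that $r$ is the last marked time in $\{0,\dots,s\}$, with $0$ counted as marked. It says that $r$ is marked and that $\chi_{s'}=\chi_{s'}\circ\mathcal R_r=0$ for $r<s'\le s$. It is therefore invariant under the measure-preserving involution $\mathcal R_r$. Taking $s=J$ gives 1).

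The same invariance gives
$$
\sum_{r<s}\mathbb E\big[1_{E_{r,s-1}}(\chi_s\circ\mathcal R_r)f\big]
=\sum_{r<s}\mathbb E\big[1_{E_{r,s-1}}\chi_s\,(f\circ\mathcal R_r)\big]\le\Lambda\,\mathbb E\chi_sf,
$$
which proves 2).

Under the hypothesis of 3), part 2) with $f=1$ gives $\mathbb P(s^*>0)\le1/64$. By the Cauchy–Schwarz inequality and Doob's $L^4$ inequality, the left side in 3) is at most $\frac18(\frac43)^2\sqrt3<\frac12$ times the variance of the full sum. ∎

The second lemma limits the number of time scales on which a rare event can select extreme noise. For i.i.d. standard Gaussian vectors $w(s)$ and a unit vector $z$, define
$$
G_k(s,z)=2^{-k/2}\max_{\mathcal I}\Big|\sum_{r\in\mathcal I}z^\top w(r)\Big|,\tag{4}
$$
where $\mathcal I$ runs over the integer intervals contained in $(s-2^{k+1},s]$.

**Lemma III.3.** Let $s$ be independent of $w$. Then $\mathbb EG_k(s,z)^2\le32$. Moreover, for $l\ge1$, unit vectors $z_0,\dots,z_{l-1}$, and any event $E$ with $\mathbb P(E)\le2^{-l}$,
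$$
\mathbb E\Big[1_E\sum_{k<l}G_k(s,z_k)^2\Big]\le160\,l\,2^{-l}.
$$

*Proof.* A sum over an interval is a difference of two partial sums, so the first claim follows from Doob's $L^2$ inequality.

Let $G=(\sum_{k<l}G_k(s,z_k)^2)^{1/2}$, whose law does not depend on $s$. For fixed $s$, it is a maximum of norms of linear images of $w$, one for each choice of intervals. The rows of each of these linear maps have inner products of modulus at most $2\cdot2^{-|k-k'|/2}$. The absolute row sums of the Gram matrix are thus below $12$, and $G$ is $\sqrt{12}$-Lipschitz.

Gaussian concentration [19, Theorem 5.6] gives $\mathbb P(G\ge\mathbb EG+x)\le e^{-x^2/24}$. Since $G^2\le64l+2(G-\mathbb EG)_+^2$,
$$
\mathbb E1_EG^2\le64\,l\,2^{-l}+2\int_0^\infty\min\{2^{-l},e^{-y/24}\}\,dy\le160\,l\,2^{-l}.\qquad∎
$$

**Reduction to blocks.** Fix an admissible protocol and a finite number $\Gamma$ larger than its cost. Take $\theta=0$, and let $K_0(t)$ be the expected number of broadcasts up to time $t$. There are arbitrarily large $T$ with
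$$
K_0(2T)-K_0(T)\le\Gamma T^\tau .
$$
Otherwise, summing over powers of two and using $2^\tau-1\le\tau$ would show that the cost is at least $\Gamma$.

For such a $T$, let $h=\lfloor T^{1-\tau}/(1024\Gamma)\rfloor$ and $P=\lfloor T/h\rfloor$. Take $T$ so large that

- $h\ge T^{1-\tau}/(2048\Gamma)$;
- $P\ge3N$ and $P-N\ge T/(2h)$;
- $t^2e(t)\le4T^{1-\tau}$ for $T<t\le2T$.

Divide $(T,T+Ph]$ into blocks $1,\dots,P$ of $h$ slots. Let $\chi_{i,s}$ indicate that agent $i$ broadcasts in block $s$, and let $X(s)=h^{-1/2}\sum_{t\in\text{block }s}V(t)$.

Independently of the noise and the seed, draw $\bar s$ uniformly from $\{N+1,\dots,P\}$ and $b$ uniformly from $\{2N+1,\dots,P\}$. Put $\pi_i=\mathbb E\chi_{i,\bar s}$ and $t_b=T+bh$. The scaled error of agent $j$ is
$$
\Delta_j=\frac{t_b\,(u(t_b)-x_j(t_b))}{\sqrt h}=\sum_{s\le b}AX(s)+\frac{T\,u(T)-t_b\,x_j(t_b)}{\sqrt h}.
$$
Our choices give
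$$
\sum_i\pi_i\le\frac1{512},\qquad \mathbb E\|\Delta_j\|^2\le D:=2^{13}\Gamma\quad\text{for all }j.\tag{5}
$$
For nonnegative variables $f(s)$ determined by the noise and the seed, they also give
$$
\mathbb Ef(b-r)\le2\,\mathbb Ef(\bar s),\qquad 0\le r\le N.\tag{6}
$$

Let $j_0$ minimize $\alpha_j$, and set $\rho_{j_0}=1$ and $l_{j_0}=0$. For $i\ne j_0$, let $\rho_i=2^{-l_i}$ be the smallest power of two that is at least $\max\{256\pi_i,1/N\}$. Then
$$
\sum_i\rho_i\le4,\qquad 1\le l_i\le\log_2N\quad(i\ne j_0).\tag{7}
$$

The next lemma extracts from the protocol one linear estimator for each time scale $2^k$. The number $\eta_{i,k}$ plays the role of the reporting rate of agent $i$ on that scale.

**Lemma III.4.** There are numbers $\eta_{i,k}>0$, $0\le k<l_i$, and matrices $B^{(k)}$, $k\ge0$, with the following properties.

1. $\sum_{i,k}\eta_{i,k}\le C\ln N$. If the protocol is time-triggered, then $\eta_{i,k}\le2\rho_i$.
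2. $\sum_i\alpha_i^2/\rho_i\le8D/\kappa$.
3. $\sum_{k\ge0}\mathcal E_k\le320D/\kappa$, where
$$
\mathcal E_k=\frac{2^k}{\kappa}\|A-B^{(k)}\|_R^2+\sum_{i:\,k<l_i}\frac{\|B_i^{(k)}\|_F^2}{\eta_{i,k}} .
$$

*Proof.* Write $V(t)=Z(t)+\sqrt\kappa\,W(t)$, where $Z(t)\sim\mathcal N(0,R-\kappa I)$ and $W(t)\sim\mathcal N(0,I)$ are independent. Let $w_i(s)=h^{-1/2}\sum_{t\in\text{block }s}W_i(t)$, and let $G_{i,k}$ be (4) for the sequence $w_i$. Define
$$
\eta_{i,k}=\rho_i+\max_{\|z\|=1}\mathbb E\big[\chi_{i,\bar s}\,G_{i,k}(\bar s,z)^2\big].
$$
Lemma III.3 gives $\sum_{k<l_i}\eta_{i,k}\le161\,l_i\rho_i$. For a time-triggered protocol, $\chi_{i,s}$ is independent of the noise, so $\eta_{i,k}\le\rho_i+32\pi_i$. With (7), this proves 1).

*Step 1: one reflection for each agent.* For $i\ne j_0$, apply Lemma III.2 to the $2^{l_i}-1$ blocks ending with block $b$. The vector $\tilde w(s)$ collects the $W_i(t)$ of a block, the indicators are the $\chi_{i,s}$, and $O$ consists of $b$, $\omega$ and all the remaining noise. The hypothesis of part 3) holds by (6), since $2\cdot2^{l_i}\pi_i\le1/128$. Denote the resulting block by $s_i^*$ and the reflection by $\mathcal R^i$.

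The map $\mathcal R^i$ changes no message sent up to time $t_b$. Indeed, nothing changes up to the end of block $s_i^*$. After that, agent $i$ is silent in both realizations and the other agents have the same measurements, so by induction over slots they act identically. In particular, $\mathcal R^i$ fixes $x_{j_0}(t_b)$.

It also fixes $s_{i'}^*$ for $i'\ne i$. A block in which $i'$ broadcasts is marked. If $i'$ is silent in a block, then the mirrored realization used to test that block has the same messages as the actual one until $i'$ first broadcasts in it. The mark is then found by feeding the rule of $i'$ with its mirrored measurements and the actual messages. So $s_{i'}^*$ is a function of $b,\omega,Z,W_{i'}$ and the messages, all of which $\mathcal R^i$ fixes.

*Step 2: the revealed noise.* Let $L=\max_il_i$. For $k<L$, let $\mathcal J_k=\{b-2^{k+1}+2,\dots,b-2^k+1\}$. These windows are disjoint and have $2^k$ blocks. Put
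$$
\zeta_k=2^{-k/2}\sum_{s\in\mathcal J_k}X(s),\qquad \xi_{i,k}=2^{-k/2}\sum_{s\in\mathcal J_k}w_i(s).
$$
For $k<l_i$, split $\xi_{i,k}=\hat\xi_{i,k}+\psi_{i,k}$ into the terms with $s\le s_i^*$ and those with $s>s_i^*$. Stack these over $k<l_i$ into vectors $\hat\xi_i$ and $\psi_i$, and let $\Sigma_i=\mathbb E\hat\xi_i\hat\xi_i^\top$. The map $\mathcal R^i$ negates $\psi_i$, and it fixes $\hat\xi_i$ and $\psi_{i'}$ for $i'\ne i$. Hence
$$
M_i:=\mathbb E\psi_i\psi_i^\top=I-\Sigma_i,\qquad\mathbb E\psi_i\psi_{i'}^\top=0\quad(i'\neq i).\tag{8}
$$
By Lemma III.2, $\Sigma_i\preceq I/2$.

We need a second bound on $\Sigma_i$. If no block is marked, then $\hat\xi_i=0$. If the last marked block is $b-r$, then $\hat\xi_{i,k}=0$ unless $r+1<2^{k+1}$, and $|z^\top\hat\xi_{i,k}|\le G_{i,k}(b-r,z)$ for unit $z$. Over these $k$, the weights $((r+1)/2^{k+1})^{1/2}$ sum to at most four. For scalars $\mu_k$ and unit vectors $z_k$, the Cauchy–Schwarz inequality therefore gives
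$$
\mathbb E\Big(\sum_{k<l_i}\mu_kz_k^\top\hat\xi_{i,k}\Big)^2
\le4\sum_{k<l_i}\mu_k^2\sum_{r=0}^{2^{k+1}-2}\Big(\frac{2^{k+1}}{r+1}\Big)^{1/2}\mathbb E\big[\bar\chi_{i,b-r}\,G_{i,k}(b-r,z_k)^2\big].
$$
A reflection cuts an interval into at most two pieces, so it at most doubles $G_{i,k}$. By Lemma III.2 with $\Lambda=4$ and by (6), the last expectation is at most $10\eta_{i,k}$. The square roots sum to at most $4\cdot2^k$. Thus $\Sigma_i\preceq160\operatorname{blockdiag}_k\{2^k\eta_{i,k}I\}$. Since $M_i^{-1}-I\preceq2\Sigma_i$, we obtain
$$
M_i^{-1}-I\preceq I,\qquad M_i^{-1}-I\preceq320\operatorname{blockdiag}_k\{2^k\eta_{i,k}I\}.\tag{9}
$$

*Step 3: an information inequality.* Let $a^\top=[a_1^\top,\dots,a_N^\top]$ be a row of $A$, and let $\Delta$ be the corresponding entry of $\Delta_{j_0}$. For $k<L$, take vectors $\phi_k=(\phi_{i,k})_i$ with $\phi_{i,k}=0$ when $k\ge l_i$. Write $\phi^i=(\phi_{i,k})_{k<l_i}$, $a^i=(2^{k/2}a_i)_{k<l_i}$ and $\xi_k=(\xi_{i,k})_i$. Define
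$$
\Psi=\kappa^{-1/2}\sum_{i\ne j_0}(\phi^i)^\top M_i^{-1}\psi_i,\qquad
\Xi=\sum_k\phi_k^\top(\kappa^{-1/2}\xi_k-R^{-1}\zeta_k).
$$
The Gaussian vector $\kappa^{-1/2}W(t)-R^{-1}V(t)$ is uncorrelated with $V(t)$, hence independent of it. Since $\Delta$ is a function of $V$, $\omega$ and $b$,
$$
\mathbb E\Delta\Xi=0,\qquad\mathbb E\Xi^2=\sum_k\phi_k^\top(\kappa^{-1}I-R^{-1})\phi_k .
$$
By Step 1, $\mathcal R^i$ fixes both
$$
\Delta-\sqrt\kappa\,(a^i)^\top\psi_i\qquad\text{and}\qquad\Xi-\sum_{k<l_i}(\kappa^{-1/2}\phi_k-\sqrt\kappa R^{-1}\phi_k)_i^\top\psi_{i,k},
$$
so both are orthogonal to $\psi_i$. With (8), this gives
$$
\mathbb E\Delta\Psi=\sum_k2^{k/2}a^\top\phi_k,\qquad
\mathbb E\Psi\Xi=\mathbb E\Xi^2,\qquad
\mathbb E\Psi^2=\frac1\kappa\sum_{i\ne j_0}(\phi^i)^\top M_i^{-1}\phi^i .
$$
Expanding $\mathbb E(\Delta-\Psi+\Xi)^2\ge0$ now yields
$$
\mathbb E\Delta^2\ge\sum_k\big(2^{1+k/2}a^\top\phi_k-\phi_k^\top R^{-1}\phi_k\big)-\frac1\kappa\sum_{i\ne j_0}(\phi^i)^\top(M_i^{-1}-I)\phi^i.\tag{10}
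$$

*Step 4: choice of $\phi$.* First take $\phi^i=\kappa a^i/2$, and use $R^{-1}\preceq I/\kappa$ and the first bound in (9). Summing (10) over the rows of $A$ gives
$$
D\ge\frac\kappa2\sum_i(2^{l_i}-1)\alpha_i^2\ge\frac\kappa4\sum_{i\ne j_0}\frac{\alpha_i^2}{\rho_i}.
$$
Since $\alpha_{j_0}$ is the smallest of the $\alpha_i$, part 2) follows.

Next use the second bound in (9), and put $p_{i,k}=320\cdot2^k\eta_{i,k}/\kappa$. For each $k<L$, let $\phi$ maximize
$$
2a^\top\phi-\phi^\top R^{-1}\phi-\sum_{i:\,k<l_i}p_{i,k}\|\phi_i\|^2
$$
among vectors supported on the agents with $k<l_i$. Set $\hat a=a-R^{-1}\phi$. The first-order condition is $\hat a_i=p_{i,k}\phi_i$ for $k<l_i$, so the maximum equals
$$
(a-\hat a)^\top R(a-\hat a)+\sum_{i:\,k<l_i}\|\hat a_i\|^2/p_{i,k}.
$$
Take $\phi_k=2^{k/2}\phi$ in (10), and let $\hat a^\top$ be the corresponding row of $B^{(k)}$. Summing over rows gives $D\ge(\kappa/320)\sum_{k<L}\mathcal E_k$. For $k\ge L$ take $B^{(k)}=A$, so that $\mathcal E_k=0$. ∎

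The graph enters through the fact that every agent has to hear from a neighbor often enough.

**Lemma III.5.** $\gamma_f\sigma^2\le144D/\kappa$.

*Proof.* Fix an agent $j$. The vector $V^\perp(t)=V(t)-\mathbb E[V(t)\mid v_j(t)]$ is independent of $v_j(t)$. Let
$$
\sigma_j^2=\mathbb E\|AV^\perp(t)\|^2,\qquad \bar\rho_j=\sum_{i\in\mathcal N_j}\rho_i,\qquad J=\max\{1,\lfloor1/\bar\rho_j\rfloor\}.
$$
Then $1/(2\bar\rho_j)\le J\le N$ and $J\sum_{i\in\mathcal N_j}\pi_i\le1/256$.

Apply Lemma III.2 to the $J$ blocks of $V^\perp$ ending with block $b$, with $\chi_s=\max_{i\in\mathcal N_j}\chi_{i,s}$. The hypothesis of part 3) holds by (6). The reflection changes nothing that $j$ has measured or heard. So $\Delta_j$ is an invariant term plus the contribution of $AV^\perp$ after block $s^*$, which changes sign. By part 3), that contribution has mean square at least $J\sigma_j^2/2$. Therefore $\sigma_j^2\le4D\bar\rho_j$.

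We have $\sigma_j=\|A-B\|_R$ for a matrix $B$ whose blocks other than $B_j$ vanish. Hence $\kappa\|A_j-B_j\|_F^2\le\sigma_j^2$, and
$$
\sigma\le\sigma_j+\|B_j\|_F\le\alpha_j+2\sigma_j/\sqrt\kappa .
$$
It follows that $\sigma^2\le2\alpha_j^2+32D\bar\rho_j/\kappa$ for every $j$. Thus $z_i=(2\alpha_i^2+32D\rho_i/\kappa)/\sigma^2$ is feasible in the definition of $\gamma_f$. Sum over $i$, using (7) and part 2) of Lemma III.4. ∎

It remains to replace the rates $\eta_{i,k}$, which depend on the scale, by one rate for each agent.

**Theorem III.2 (Lower Bounds).** Under Assumptions II.1 and II.2,
$$
\mathcal C_E\ge c\kappa\Big(\gamma_f\sigma^2+\Big(\sum_i\alpha_i\Big)^2+\frac{\Phi}{\sqrt{\ln N}}\Big),\qquad
\mathcal C_T\ge c\kappa\,(\gamma_f\sigma^2+\Phi).
$$

*Proof.* Recall that $D=2^{13}\Gamma$, where $\Gamma$ is any number above the cost. Lemma III.5 bounds $\gamma_f\sigma^2$. By the Cauchy–Schwarz inequality, (7) and Lemma III.4,
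$$
\sigma^2\le\Big(\sum_i\alpha_i\Big)^2\le32D/\kappa.\tag{11}
$$

To bound $\Phi$, fix an integer $g\ge1$. There is a residue class $\mathcal K$ of nonnegative integers modulo $g$ with
$$
\sum_{k\in\mathcal K}\mathcal E_k\le\frac2g\sum_k\mathcal E_k,\qquad
\sum_{k\in\mathcal K}\ \sum_{i:\,k<l_i}\eta_{i,k}\le\frac2g\sum_{i,k}\eta_{i,k},
$$
because fewer than half of the classes violate each inequality. Choose
$$
\lambda_i=g\rho_i+\sum_{k\in\mathcal K,\,k<l_i}\eta_{i,k},\qquad\text{so that}\qquad
\sum_i\lambda_i\le4g+\frac{C\ln N}{g}.\tag{12}
$$

For an integer $r\ge0$, let $k$ be the element of $\mathcal K$ with $r\le k<r+g$. Using $B=B^{(k)}$ in (1),
$$
2^rF(1\wedge2^r\lambda)\le2^k\|A-B\|_R^2+\sum_{i:\,2^r\lambda_i<1}\frac{\|B_i\|_F^2}{\lambda_i}.
$$
Every $i$ in this sum has $r<l_i$. If $k<l_i$, we use $\lambda_i\ge\eta_{i,k}$. Otherwise $r<l_i\le k$, and $\lambda_i\ge g\rho_i\ge2^{-k}$ gives
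$$
\frac{\|B_i\|_F^2}{\lambda_i}\le\frac{2\alpha_i^2}{g\rho_i}+2^{k+1}\|A_i-B_i\|_F^2 .
$$
Since $\|A-B\|_F^2\le\|A-B\|_R^2/\kappa$, we get
$$
2^rF(1\wedge2^r\lambda)\le3\mathcal E_k+\frac2g\sum_{i:\,r<l_i<r+g}\frac{\alpha_i^2}{\rho_i}.
$$
Each $k\in\mathcal K$ and each $i$ occurs for at most $g$ values of $r$. By the monotonicity of $F$, (11) and Lemma III.4,
$$
\int_0^\infty F(1\wedge s\lambda)\,ds\le\sigma^2+\sum_{r\ge0}2^rF(1\wedge2^r\lambda)
\le\sigma^2+6\sum_k\mathcal E_k+2\sum_i\frac{\alpha_i^2}{\rho_i}\le\frac{CD}{\kappa}.\tag{13}
$$
With $g=\lceil\sqrt{\ln N}\rceil$, (12) and (13) give $\Phi\le C\sqrt{\ln N}\,D/\kappa$. This proves the first bound.

The proof of (13) used only that $\lambda_i\ge g\rho_i$ and that $\lambda_i\ge\eta_{i,k}$ for $k\in\mathcal K$, $k<l_i$. For a time-triggered protocol, both hold with $g=1$ and $\lambda_i=2\rho_i$. Then $\sum_i\lambda_i\le8$, so $\Phi\le CD/\kappa$. ∎

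**Theorem III.3 (Gain of Event-triggering).** Under Assumptions II.1 and II.2, with $R$ normalized so that $R_i=I$,
$$
1\le\frac{\mathcal C_T}{\mathcal C_E}\le\frac C\kappa\min\Big\{\sqrt{\ln N},\ \ln(1+\|R\|)\Big\}.
$$
If the noises of different agents are independent, then both $\mathcal C_E$ and $\mathcal C_T$ are within universal constant factors of
$$
\gamma_f\sum_i\alpha_i^2+\Big(\sum_i\alpha_i\Big)^2 .
$$

*Proof.* Choosing each $B_i$ to be $0$ or $A_i$ in (1) gives $F(q)\le\sum_i\alpha_i^2\min\{\|R\|,1/q_i-1\}$. Also,
$$
\int_0^1\min\{\|R\|,1/x-1\}\,dx=\ln(1+\|R\|).
$$
Letting $\lambda_i$ decrease to $\alpha_i$ in (2), we obtain $\Phi\le(\sum_i\alpha_i)^2\ln(1+\|R\|)$. Now combine Theorems III.1 and III.2. For independent noise, $R=I$, $\kappa=1$ and $\sigma^2=\sum_i\alpha_i^2$. ∎

**Remark III.2.** Both costs are positive and finite, so event-triggering does not improve the exponent in $t^\tau$. The constants do not depend on $\tau$, the dimensions or the graph. The square root comes from (12). Copying the protocol on every $g$th time scale costs a factor $(\ln N)/g$, and covering the scales in between costs a factor $g$.

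## IV. An Example With Maximal Gain

This section shows that the order $\sqrt{\ln N}$ is attained. In the example, many agents have zero weight in the centralized estimator but sense a common noise component, and they report only its extreme values.

**Theorem IV.1 (Tightness).** There is a universal $N_0$ such that the following holds for $N\ge N_0$ and $(\ln\ln N)^2/\ln N\le\kappa\le1/2$. Some system on the complete graph satisfies Assumptions II.1 and II.2 and
$$
\mathcal C_T/\mathcal C_E\ge c\sqrt{\ln N/\kappa}.
$$
Its parameter and measurements are scalar, and $u(t)$ is the generalized least squares estimator.

*Proof.* Set
$$
\nu=2\kappa,\quad m=\lceil N^{1/3}\rceil,\quad L_0=\lceil\sqrt{\nu\ln N}\rceil,\quad L=L_0+\lceil\log_2(1/\nu)\rceil .
$$
For large $N$, uniformly in $\kappa$, we have $L\le5\sqrt{\nu\ln N}$ and $2^Lm\le\sqrt N/2$. There are $N_1=2^{L_0}m$ *primary* agents and $N_2=N-N_1\ge N/2$ *auxiliary* agents.

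Let $a_i=1/N_1$ for primary agents and $a_i=0$ otherwise. Let $\Pi$ be the orthogonal projection onto the span of $a$, and define
$$
R=\frac1m\mathbf 1\mathbf 1^\top+I-(1-\nu)\Pi,\qquad H=\frac{Ra}{a^\top Ra}.
$$
Generalized least squares has $A=a^\top$. We have $R\succeq\nu I$ and $R_i\le2$, so Assumption II.2 holds. Also, $\sigma^2=1/m+\nu/N_1\le2/m$. We do not normalize $R$, since Lemma III.1, (5) and (6) do not require it.

*Event-triggered cost.* We build a frame with $P=2^L$ rounds. For $k<L$, choose the threshold $\vartheta_k$ so that a standard normal $U$ satisfies
$$
\mathbb P(|U|>\vartheta_k)=p_k:=\frac{\nu m2^k}{LN_2}\le N^{-1/2}.
$$
For large $N$, this implies $\vartheta_k^2\ge\frac12\ln N$. Whenever a dyadic interval $\mathcal I$ of $2^k$ rounds ends, each auxiliary agent computes the standard normal variable
$$
U_i=\big(2^k(1+1/m)\big)^{-1/2}\sum_{b\in\mathcal I}X_i(b).
$$
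It broadcasts the sign of $U_i$ if $|U_i|>\vartheta_k$. Different $k$ use different slots. In round $P$, the primary agents broadcast their sums, which determine $S(P)$. The expected number of broadcasts per round is
$$
N_1/P+\sum_{k<L}N_2p_k2^{-k}\le2\nu m .
$$

Let $f_k(x)=\operatorname{sign}(x)1_{\{|x|>\vartheta_k\}}/\mu_k$, where $\mu_k=\mathbb E|U|1_{\{|U|>\vartheta_k\}}\ge\vartheta_kp_k$. Every agent estimates $\sum_{b\in\mathcal I}a^\top X(b)$ by
$$
\frac{\big(2^k(1+1/m)\big)^{1/2}}{N_2}\sum_{i\text{ auxiliary}}f_k(U_i).
$$
With $U_i$ in place of $f_k(U_i)$, the common noise would cancel and the mean-square error would be $2^k(1/N_2+\nu/N_1)$.

The remainder $f_k(U)-U$ is odd and orthogonal to $U$, so its Hermite expansion has only degrees three and higher. It is thus uncorrelated with every linear function of the inputs. Its second moment is at most $1/(\vartheta_k^2p_k)$. Two different $U_i$ have correlation $1/(m+1)$, so by Mehler's formula their remainders have correlation at most $m^{-3}\le1/N_2$. The mean-square error on $\mathcal I$ is therefore at most
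$$
2^k\Big(\frac1{N_2}+\frac\nu{N_1}+\frac4{N_2\vartheta_k^2p_k}\Big)\le2^k\Big(\frac1{N_2}+\frac\nu{N_1}\Big)+\frac{8L}{\nu m\ln N}.
$$

For $b<P$, the set $\{1,\dots,b\}$ is a disjoint union of dyadic intervals of distinct lengths. Their errors are independent and centered. Adding their estimates gives mean-square error at most
$$
\frac{2^L}{N_2}+\frac{\nu2^L}{N_1}+\frac{8L^2}{\nu m\ln N}\le\frac{1+2+200}{m}.
$$
Lemma III.1 now gives
$$
\mathcal C_E\le2\cdot2\nu m\cdot205/m=820\,\nu.\tag{14}
$$

*Time-triggered cost.* Let $Q$ be a set of at most $r\le N_1/2$ agents. Let $\hat a$ be supported on $Q$, and put $x=\mathbf 1^\top\hat a$. Then $\|\Pi\hat a\|^2\le\|\hat a\|^2/2$ and $\|\hat a\|^2\ge x^2/r$. Hence
$$
(a-\hat a)^\top R(a-\hat a)\ge\frac{(1-x)^2}m+\|(I-\Pi)\hat a\|^2\ge\frac{(1-x)^2}m+\frac{x^2}{2r}\ge\frac1{m+2r}.
$$
So the conditional variance of $a^\top V(t)$, given the noises of the agents in $Q$, is at least $1/(m+2r)$.

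Apply the reduction to blocks to an admissible time-triggered protocol, and fix an agent $j$. Let $Q_r$ consist of $j$ and the agents that broadcast in blocks $b-r+1,\dots,b$. By (5), (6) and Markov's inequality, $|Q_r|\le r$ with probability at least $1/2$.

Given $\omega$ and $b$, the sets $Q_r$ are fixed, and $x_j(t_b)$ depends on the measurements in block $b-r+1$ only through those of $Q_r$. The noise is independent over time, so the conditional variances add up, and
$$
D\ge\frac12\sum_{r=1}^{N_1/2}\frac1{m+2r}\ge\frac14\ln\Big(1+\frac{N_1}{m+2}\Big)\ge cL_0 .
$$
Thus $\mathcal C_T\ge c\sqrt{\nu\ln N}$. Dividing by (14) completes the proof. ∎

**Corollary IV.1.** For every fixed $\kappa\in(0,1)$, the supremum of $\mathcal C_T/\mathcal C_E$ over all $N$-agent systems satisfying Assumptions II.1 and II.2 is $\Theta(\sqrt{\ln N})$ as $N\to\infty$.

*Proof.* Theorem III.3 gives the upper bound. For $\nu=1$, the system above has $R=I+\mathbf 1\mathbf 1^\top/m$, with all correlation coefficients equal to $1/(m+1)<N^{-1/3}$. It satisfies Assumption II.2 for every $\kappa\le m/(m+1)$, and its gain is at least $c\sqrt{\ln N}$. ∎

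## V. Conclusion

We compared the best event-triggered protocol with the best schedule for distributed parameter estimation under Gaussian noise of known covariance. When a fixed fraction $\kappa\in(0,1)$ of each agent's noise is private, the largest saving in broadcasts is of order $\sqrt{\ln N}$. With independent noise it is at most a universal constant, on every connected graph.

The dependence on $\kappa$ is not settled: the upper bound grows like $\kappa^{-1}$ and the example like $\kappa^{-1/2}$. The largest gain without a condition on $\kappa$, and the case of non-Gaussian noise, also remain open.
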